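# Convergence of Interacting Particle Systems Uniformly over the Model, with Applications to Likelihood Inference

Claude

*Autonomous unpublished manuscript*

We build the genetic particle approximations of a whole parametric family of nonlinear filters from one set of random numbers. Each approximation keeps its usual law, and its cost stays linear in the number $N$ of particles. We prove Glivenko–Cantelli and Donsker theorems in which the parameter is part of the index. For mixing models with $T$ observations, the error on the log-likelihood has modulus of continuity $\sqrt{T\delta/N}+T\delta/N$ at all scales $\delta\ge 1/N$, up to logarithms, and this order is sharp. Consequently, on any state space, about $\sqrt T$ particles and one frozen set of random numbers recover the maximum likelihood estimator and the posterior distribution.

KEY WORDS: Empirical processes; interacting particle systems; common random numbers; simulated maximum likelihood.

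## 1. INTRODUCTION

### 1.1. Background and Motivations

Consider a Polish space $E$, a probability measure $\pi_0$ on $E$ and, for each $\theta\in\Theta=[0,1]^d$, positive functions $g_n^\theta$ and Markov kernels $K_n^\theta$, $1\le n\le T$. They define the flow

$$\pi_n^\theta=\phi_n^\theta(\pi_{n-1}^\theta),\qquad \phi_n^\theta(\mu)(f)=\frac{\mu(g_n^\theta K_n^\theta f)}{\mu(g_n^\theta)}.$$

The genetic particle system, or bootstrap filter, starts from $N$ independent draws from $\pi_0$. If $\pi_n^{N,\theta}$ denotes its empirical measure at time $n$, it evolves by the rule

$$\text{given the past, the $N$ particles at time $n$ are independent with law }\phi_n^\theta(\pi_{n-1}^{N,\theta}).\tag{1.1}$$

In filtering, $g_n^\theta$ is the likelihood of the $n$th observation. The log-likelihood of the data and its particle estimate are

$$\ell_T(\theta)=\sum_{n=1}^T\log\pi_{n-1}^\theta(g_n^\theta),\qquad \ell_T^N(\theta)=\sum_{n=1}^T\log\pi_{n-1}^{N,\theta}(g_n^\theta).$$

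Del Moral and Ledoux [5] proved laws of large numbers and central limit theorems for (1.1) that are uniform over classes of test functions. Later refinements include [3, 4]. These results concern one fixed model. The main statistical use of uniform limit theorems, however, is to justify an optimization over $\theta$. For independent simulations this was carried out by Pakes and Pollard [17]: one freezes the random numbers and proves that the simulation error is equicontinuous in the parameter.

For particle systems, resampling stands in the way. A small change of $\theta$ changes some ancestors, and the discrepancy spreads to later generations. For this reason the survey [10, Sect. 5.1.1] regards common random numbers as unhelpful for particle likelihoods. Several remedies have been studied.

- Malik and Pitt [14] smooth the resampling step when $E=\mathbb R$. Corenflos *et al.* [2] use regularized optimal transport, at quadratic cost. Both methods alter the law (1.1).
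- Olsson and Rydén [16] obtain asymptotically normal estimators by controlling the error at each point of a grid. The error at one point has variance of order $T/N$ [1], so making it negligible requires $N\gg T$.
- Couplings of two filters are studied in [9, 18]. Jasra and Yu [9] bound the asymptotic variance uniformly in time, either in dimension one or for a coupling that evaluates mixtures of $N$ densities.
- Deligiannidis *et al.* [6] identify the scale $N\approx\sqrt T$ for their correlated pseudo-marginal method when the latent variables are independent. For signals in $\mathbb R^k$, their experiments indicate $N\approx T^{k/(k+1)}$.
- Backward smoothers estimate the score at a given $\theta$ with bias and variance $O(T/N)$ [10, Sect. 4.4]. These estimates do not control the random function $\ell_T^N$.

We show that the obstruction can be removed without altering (1.1). We attach the random numbers to individuals in a genealogical forest, instead of to the indices $1,\dots,N$. The interaction then reduces to one threshold per generation, and the stability of the filter controls these thresholds.

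### 1.2. Description of the Model

Let $\rho\le1$ be a measurable metric on $E$. It may be the discrete metric. Write $|\cdot|$ for the maximum norm, and give $E\times\Theta$ the metric $\rho(x,x')+|\theta-\theta'|$. For a measurable $f$ on $E\times\Theta$, let $\|f\|$ be its supremum norm, and let $\|f\|_{BL}$ be the larger of $\|f\|$ and its Lipschitz constant. Measures and kernels with parameter $\theta$ act on $f(\cdot,\theta)$. We often omit $\theta$.

The kernels are given in the form

$$K_n^\theta f(x)=\varepsilon_n\lambda_n(f)+(1-\varepsilon_n)\int k_n^\theta(x,u)\,f(F_n^\theta(x,u))\,\nu(du).\tag{1.2}$$

Here $\nu$ is a probability measure on a Polish space, $k_n^\theta(x,\cdot)$ is a probability density with respect to $\nu$, $\lambda_n$ is a probability measure on $E$, and $\varepsilon_n\in[0,\frac12]\cup\{1\}$. We put $\varepsilon_0=1$ and $\lambda_0=\pi_0$. Let $Q_n=g_nK_n$ and $g_{n|p}=Q_{p+1}\cdots Q_n1$.

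The hypotheses involve one number $a\ge2$. They are required for all $\theta$ and all $0\le p<n\le T$.

**(H1)** The functions $g_n^\theta(x)$ and $k_n^\theta(x,u)$ take values in $[1/a,a]$ and are $a$-Lipschitz in $(x,\theta)$. For all $u_{p+1},\dots,u_n$, the map
$$(x,\theta)\mapsto F_n^\theta(\cdot,u_n)\circ\cdots\circ F_{p+1}^\theta(\cdot,u_{p+1})(x)$$
is $a$-Lipschitz.

**(H2)** $g_{n|p}(x)\le a\,g_{n|p}(x')$ for all $x,x'$.

**(H3)** $\varepsilon_{p+1}+\dots+\varepsilon_n\ge (n-p)/a-1$.

When $T$ is fixed, (H2) and (H3) follow from (H1) after enlarging $a$, even if $\varepsilon_n=0$ for all $n\ge1$. Under the mixing condition of [5], with bounded fitness ratios and Lipschitz dependence on $\theta$, all three hold with $a$ independent of $T$ (Section 4.3).

**The forest.** All the following random choices are independent, and none depends on $\theta$.

- For each generation $0\le n\le T$ and each column $1\le i\le N$, create a root with probability $\varepsilon_n$, at a position drawn from $\lambda_n$. Let $M_n$ be the number of roots of generation $n$.
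- Give each vertex $v$ of generation $n-1$ children $v1,v2,\dots$ of generation $n$. Their marks $(\Gamma_{vj},U_{vj})$ are the points of a Poisson process of intensity $dt\otimes\nu$, $t>0$.

For each $\theta$, define positions and birth times by

$$x_{vj}^\theta=F_n^\theta(x_v^\theta,U_{vj}),\qquad \tau_{vj}^\theta=\frac{\Gamma_{vj}}{g_n^\theta(x_v^\theta)\,k_n^\theta(x_v^\theta,U_{vj})}.$$

**The population.** The set $V_0^\theta$ consists of the $N$ initial roots. The set $V_n^\theta$ consists of the $M_n$ roots of generation $n$ and the $N-M_n$ first-born children of $V_{n-1}^\theta$, with ties broken lexicographically. From now on,

$$\pi_n^{N,\theta}=\frac1N\sum_{v\in V_n^\theta}\delta_{x_v^\theta}.$$

For each $\theta$, this system has the law (1.1). Indeed, given the past, the birth times and positions of the children form a Poisson process with product intensity. In order of birth, the positions are therefore independent, with law proportional to $\phi_n(\pi_{n-1}^N)-\varepsilon_n\lambda_n$. Placing them in the columns without a root gives (1.1).

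The cost is linear in $N$. If $\Gamma^*$ is the $N$th smallest mark among the candidates, only children with $\Gamma\le a^4\Gamma^*$ can be selected. Their expected number is $a^4N$, and the rest of the forest need not be generated.

Sampling by a Poisson race is a known device [12, 13], and (1.2) is a splitting in the sense of Nummelin [15].

### 1.3. Statement of the Main Results

Let $N\ge3$, and set

$$\Lambda=ad\log(NT),\qquad \omega(\delta)=\sqrt{\frac{\delta+1/N}{N}},\qquad W_n^N(\theta,f)=\sqrt N\,(\pi_n^{N,\theta}-\pi_n^\theta)(f).$$

The letter $C$ denotes absolute constants. The data are fixed, and probabilities refer to the forest.

**Theorem 1 [Glivenko–Cantelli].** *Assume (H1)–(H3), and let $\|f_n\|_{BL}\le1$ for $0\le n\le T$. With probability at least $1-(NT)^{-15}$, for all $n\le T$ and all $\theta,\theta'$,*

$$|W_n^N(\theta,f_n)|\le\Lambda^C,\qquad |W_n^N(\theta,f_n)-W_n^N(\theta',f_n)|\le\Lambda^C\sqrt{|\theta-\theta'|+1/N}.$$

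As in [5], let $\mathcal N(r,\mathcal F)$ be the supremum, over probability measures $\mu$, of the $L_2(\mu)$ covering number of $\mathcal F$ at radius $r$. Let $I(\mathcal F)=\int_0^1\sqrt{\log\mathcal N(r,\mathcal F)}\,dr$.

**Theorem 2 [Donsker].** *Fix $T$ and assume (H1). Let $\mathcal F$ be a countable class of functions on $E$, bounded for $\|\cdot\|_{BL}$, with $I(\mathcal F)<\infty$. For each $n\le T$, $W_n^N$ converges in law in $l^\infty(\Theta\times\mathcal F)$ to a tight centered Gaussian process.*

Our main result concerns $\Delta=\ell_T^N-\ell_T$. It remains useful when $N\ll T$, although $\Delta$ itself is then large.

**Theorem 3.** *Assume (H1)–(H3). With probability at least $1-(NT)^{-5}$, for all $\theta,\theta'$ and with $\delta=|\theta-\theta'|$,*

$$|\Delta(\theta)-\Delta(\theta')|\le\Lambda^C\left(\sqrt T\,\omega(\delta)+T\omega(\delta)^2\right).\tag{1.3}$$

Section 3.2 shows that both terms are needed. The second cannot be improved by any coupling of the systems (1.1).

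For the statistical consequences, suppose that the exact likelihood has a nondegenerate maximizer $\hat\theta$:

$$a^{-1}T|\theta-\hat\theta|^2\le\ell_T(\hat\theta)-\ell_T(\theta)\le aT|\theta-\hat\theta|^2,\qquad\theta\in\Theta.\tag{1.4}$$

Given a prior density with values in $[1/a,a]$, let $\Pi$ and $\Pi^N$ be the posterior distributions computed from $\ell_T$ and $\ell_T^N$.

**Theorem 4.** *Assume (1.4), and put $r=(NT)^{-1/3}+N^{-1}$. On the event (1.3), every $\hat\theta^N$ with $\ell_T^N(\hat\theta^N)\ge\sup\ell_T^N-Tr^2$ satisfies*

$$|\hat\theta^N-\hat\theta|\le\Lambda^C r.$$

*On the same event,*

$$\|\Pi^N-\Pi\|_{TV}\le\Lambda^C\big(\sqrt T/N\big)^{1/2}.$$

Suppose that $a,d$ are fixed and $N\ge\sqrt T(\log T)^{C'}$, with $C'$ large enough. Then $\sqrt T(\hat\theta^N-\hat\theta)\to0$ in probability, so the particle estimator is efficient whenever the exact one is. The simulated posterior is also asymptotically exact. One evaluation of the likelihood costs $T^{3/2}$, up to logarithms. The exponents do not depend on the dimension of $E$, although $a$ may.

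The exponent $1/3$ is that of cube root asymptotics [11]. The condition $\sqrt T/N\to0$ is classical for smooth simulators with independent latent variables [8]. We have not tried to optimize the logarithms.

Section 2 proves Theorems 1 and 2. Section 3 proves Theorem 3 and the lower bounds. Section 4 proves Theorem 4 and treats signals that can only be simulated.

## 2. GLIVENKO–CANTELLI AND DONSKER THEOREMS

We write $A\lesssim B$ or $A=O(B)$ for $|A|\le\Lambda^CB$. Theorems 1 and 3 are trivial if $N$ is bounded by a fixed power of $\Lambda$, because $|W_n^N|\le2\sqrt N$ and $|\Delta|\le2T\log a$. We therefore assume $N\ge\Lambda^{C_0}$, with $C_0$ large compared with the exponents appearing in the proofs.

All processes are jointly Borel in the parameter and the forest, so their suprema are measurable after completion. Conditional expectations are computed by freezing the earlier generations.

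Put

$$\bar g_n=\frac{g_n}{\pi_{n-1}(g_n)},\qquad \bar Q_n=\bar g_nK_n,\qquad w_n=(1-\varepsilon_n)\bar g_nk_n,$$

$$R_nf(x)=\int w_n(x,u)f(F_n(x,u))\,\nu(du).$$

Thus $\bar Q_nf=R_nf+\varepsilon_n\bar g_n\lambda_n(f)$. Write $\bar Q_{p,n}=\bar Q_{p+1}\cdots\bar Q_n$, define $R_{p,n}$ likewise, and let $G_{p,n}=\bar Q_{p,n}1$. Since $\pi_p\bar Q_{p,n}=\pi_n$, we have $\pi_p(G_{p,n})=1$, and (H2) gives $1/a\le G_{p,n}\le a$. Moreover,

$$\pi_n=\varepsilon_n\lambda_n+\pi_{n-1}R_n=\sum_{p=0}^n\varepsilon_p\lambda_pR_{p,n}.\tag{2.1}$$

We begin with two deterministic lemmas.

**Lemma 1.** *Let $\gamma=e^{-1/a^2}$ and $0\le p\le n\le T$.*

*(i) $R_{p,n}1\le2a\gamma^{n-p}$, and $\|\bar Q_{p,n}(f-\pi_nf)\|\le4a\gamma^{n-p}\|f\|$.*

*(ii) If $\|f\|_{BL}\le1$, then $\theta\mapsto\pi_n^\theta(f)$ is $a^C$-Lipschitz and $\|R_{p,n}f\|_{BL}\le a^C(n-p+1)\gamma^{n-p}$. Also $\|G_{p,n}\|_{BL}\le a^C$.*

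*Proof.* (i) By (H2), $K_qG_{q,n}\le a\lambda_q(G_{q,n})$. Hence $R_qG_{q,n}\le(1-\varepsilon_q/a)G_{q-1,n}$. By (H3), $\prod_{q=p+1}^n(1-\varepsilon_q/a)\le2\gamma^{n-p}$, and the first bound follows.

Next, $\bar Q_{p,n}f=G_{p,n}P_{p+1}\cdots P_nf$, where $P_qf=K_q(G_{q,n}f)/K_qG_{q,n}$. The Markov kernel $P_q$ dominates $\varepsilon_q/a$ times a fixed probability measure, so it contracts oscillations by $1-\varepsilon_q/a$. The mean of $P_{p+1}\cdots P_nf$ under $G_{p,n}\pi_p$ is $\pi_nf$. This gives the second bound.

(ii) First fix $\theta$ and consider only regularity in $x$. Unless it vanishes, $R_{p,n}f(x)$ is the integral over $u_{p+1},\dots,u_n$ of a positive weight $w$ times the value of $f$ at the endpoint of the path. By (H1), the endpoint is $a$-Lipschitz and $\log w$ is $a^C(n-p)$-Lipschitz. The inequality $|w-w'|\le(w+w')|\log w-\log w'|$ and part (i) give the stated bound for $R_{p,n}f$, in the variable $x$.

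Decomposing at the first regeneration,

$$\bar Q_{p,n}f=R_{p,n}f+\sum_{q=p+1}^n\varepsilon_q\,\lambda_q(\bar Q_{q,n}f)\,R_{p,q-1}\bar g_q.$$

Let $\tilde f=f-\pi_nf$. Still in the variable $x$, we deduce

$$\|G_{p,n}\|_{BL}\le a^C,\qquad\|\bar Q_{p,n}\tilde f\|_{BL}\le a^C(n-p+1)^2\gamma^{n-p}.\tag{2.2}$$

Now let primes refer to $\theta'$, put $\delta=|\theta-\theta'|$, and keep $f$ frozen at $\theta$. With $\Psi_p(\mu)=\mu(\bar Q_{p,n}\tilde f)/\mu(G_{p,n})$, the telescoping sum used in [5] reads

$$\pi_n'f-\pi_nf=\sum_{p=1}^n\left[\Psi_p(\phi_p'(\pi_{p-1}'))-\Psi_p(\phi_p(\pi_{p-1}'))\right].$$

By (H1), $|\phi_p'(\mu)\varphi-\phi_p(\mu)\varphi|\le a^C\delta\|\varphi\|_{BL}$. By (2.2), the sum is therefore at most $a^C\delta$ in absolute value. This proves the assertion on $\pi_n^\theta(f)$. In particular, $\log w_n$ is jointly $a^C$-Lipschitz when $\varepsilon_n<1$. The argument for $R_{p,n}f$ now applies jointly in $(x,\theta)$.

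Finally,

$$G_{p,n}'-G_{p,n}=\sum_{q=p+1}^n\bar Q_{p,q-1}\psi_q,\qquad \psi_q=(\bar Q_q'-\bar Q_q)G_{q,n}',$$

and $\|\psi_q\|\le a^C\delta$. Apply (i) to $\psi_q-\pi_{q-1}(\psi_q)G_{q-1,n}$, which has mean zero under $\pi_{q-1}$. Summing gives $\|G_{p,n}'-\beta G_{p,n}\|\le a^C\delta$ for some scalar $\beta$. Integrate against $\pi_p'$. Since $\pi_p'(G_{p,n}')=1$, while $\pi_p'(G_{p,n})$ is at least $1/a$ and within $a^C\delta$ of $1$, we get $|\beta-1|\le a^C\delta$. □

For $s\in\mathbb R^T$, define the signed measures

$$D_n(s)=\sum_{p=0}^n(s_{p+1}+\dots+s_n)\,\varepsilon_p\lambda_pR_{p,n}.$$

They describe the first-order response of the population to a change of thresholds. By Lemma 1,

$$|D_n(s)f|\lesssim|s|\,\|f\|,\qquad |D_n^\theta(s)f-D_n^{\theta'}(s)f|\lesssim|s|\,|\theta-\theta'|\,\|f\|_{BL}.\tag{2.3}$$

The next lemma says that the total masses determine the thresholds, with no loss in time.

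**Lemma 2.** *If $s_q=0$ whenever $\varepsilon_q=1$, then $\max_{q\le n}|s_q|\lesssim\max_{q\le n}|D_q(s)1|$.*

*Proof.* We have $D_0=0$ and $D_q=D_{q-1}R_q+s_q\pi_{q-1}R_q$. Hence

$$D_q1=(1-\varepsilon_q)(D_{q-1}\bar g_q+s_q).\tag{2.4}$$

The measure $\beta_q=(D_{q-1}\bar g_q+s_q)\pi_{q-1}R_q$ has total variation $|D_q1|$. By (2.1), the recursion can be rewritten as

$$D_qf=\beta_qf+D_{q-1}\bar Q_q(f-\pi_qf).$$

Iterating gives $D_qf=\beta_qf+\sum_{1\le p<q}\beta_p\bar Q_{p,q}(f-\pi_qf)$. Lemma 1(i) then yields $|D_qf|\lesssim\|f\|\max_{p\le q}|D_p1|$. It remains to solve (2.4) for $s_q$ when $\varepsilon_q\le1/2$. □

### 2.1. Glivenko–Cantelli Theorem

Multiplying all birth times of a generation by one constant does not affect selection. We may thus redefine

$$\tau_{vj}^\theta=\Gamma_{vj}/w_n^\theta(x_v^\theta,U_{vj}),$$

with the value $\infty$ if $\varepsilon_n=1$. By (H1) and Lemma 1, there is $1\le\kappa\le a^C$ such that the logarithms of all finite birth times are $(\kappa-1)$-Lipschitz in $\theta$.

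Let $L=\lceil100\Lambda^4\rceil$ and $Z=\Theta\times[-1/L,1/L]^T$. For $z=(\theta,s)$, a nonroot vertex $v$ of generation $n$ is *open* if $\tau_v^\theta\le e^{s_n}$. A vertex is *alive* if every nonroot vertex on its ancestral line, itself included, is open. Its *age* is its distance from its root. Let $S_n(z)$ be the set of living vertices of generation $n$ and age less than $L$.

Write $z\pm r$ for the point obtained by adding $\pm r$ to every coordinate of $s$. Then

$$S_n(z-\kappa\delta)\subset S_n(z')\subset S_n(z+\kappa\delta)\qquad\text{if }|z-z'|\le\delta.\tag{2.5}$$

Fix $n$. Let $\Xi_i(z,f)$ be the sum of $f(x_v^\theta,\theta)$ over those $v\in S_n(z)$ whose root lies in column $i$. The processes $\Xi_1,\dots,\Xi_N$ are independent and identically distributed, with mean

$$m_n(z,f)=\sum_{p\ge0,\ n-L<p\le n}e^{s_{p+1}+\dots+s_n}\,\varepsilon_p\lambda_pR_{p,n}f.\tag{2.6}$$

By (2.1) and Lemma 1(i), for $z\in Z$ and $\|f\|\le1$,

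$$m_n(z,f)=\pi_nf+D_n(s)f+O(|s|^2+1/N).\tag{2.7}$$

Set $e_n(z,f)=N^{-1}\sum_i\Xi_i(z,f)-m_n(z,f)$.

**Lemma 3.** *Each of the following holds with probability at least $1-(NT)^{-20}$.*

*(i) For every $z\in Z$, no living vertex has age $L$.*

*(ii) For given $n$ and $f$ with $\|f\|_{BL}\le1$, and for all $z,z'\in Z$,*

$$|e_n(z,f)|\lesssim N^{-1/2},\qquad|e_n(z,f)-e_n(z',f)|\lesssim\omega(|z-z'|).$$

*Proof.* (i) By the comparison behind (2.5), it suffices to take $s\equiv2/L$ and $\theta$ in a grid of mesh $1/N$. The expected total number of living vertices of age $L$ is then at most

$$(N+1)^dN(T+1)\,2ae^2\gamma^L\le(NT)^{-20}.$$

(ii) We first bound the size of a column when $|s|\le2/L$. Let $t=1/(2e^3aL)$. Consider a living vertex at $x$ in generation $q$, and let $1+\varphi_q(x)$ be the exponential moment, at $t$, of its number of living descendants in generation $n$. The Poisson formula gives

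$$\varphi_n=e^t-1,\qquad\varphi_{q-1}=\exp(e^{s_q}R_q\varphi_q)-1.$$

We claim that $\varphi_q\le2te^{3(n-q)/L}G_{q,n}\le1/L$ for $q>n-L$. This follows by backward induction from $R_qG_{q,n}\le G_{q-1,n}$ and from $e^y-1\le ye^{1/L}$ on $[0,1/L]$. At most $L$ independent trees contribute to a column, so

$$E\exp(t\,\Xi_1(z,1))\le e.\tag{2.8}$$

By (2.5) and (H1), if $|z-z'|\le\delta$, then $|\Xi_i(z,f)-\Xi_i(z',f)|$ is at most

$$B_i(z,\delta)=\Xi_i(z+\kappa\delta,1)-\Xi_i(z-\kappa\delta,1)+(a+1)\delta\,\Xi_i(z,1).\tag{2.9}$$

For $z\in Z$ and $\kappa\delta\le1/L$, formula (2.6) gives $EB_1(z,\delta)\lesssim\delta$. Consequently,

$$E|\Xi_1(z,f)-\Xi_1(z',f)|\lesssim|z-z'|\qquad(z,z'\in Z),$$

the case $\kappa|z-z'|>1/L$ being immediate.

We use Bernstein's inequality in the following form. Let $A_i$ be independent and identically distributed, with $E|A_1|\lesssim\delta+1/N$ and $Ee^{|A_1|/b}\le e$ for some $b\lesssim1$. Then, with probability at least $1-e^{-L^3}$,

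$$\Big|N^{-1}\sum_iA_i-EA_1\Big|\lesssim\omega(\delta).\tag{2.10}$$

To see this, truncate at $3bL^3$. This alters the sample with probability at most $Ne^{1-3L^3}$, and alters the mean by at most $1/N$. The truncated variables are $O(1)$ and have variance $O(\delta+1/N)$, so the usual Bernstein inequality applies.

Only $d+L$ coordinates of $z$ matter. A grid of mesh $1/N$ in these coordinates has at most $e^{L^2}$ points. Apply (2.10), for all grid points $z,z'$, to

$$\Xi_i(z,f),\qquad \Xi_i(z,f)-\Xi_i(z',f),\qquad B_i(z,1/N).$$

The first two choices prove the assertion on the grid. The third shows that moving to the nearest grid point changes $e_n$ by $O(1/N)$. □

*Proof of Theorem 1.* Work on the event where Lemma 3(i) holds and Lemma 3(ii) holds for every $n$, with $f=1$ and with $f=f_n$. Fix $\theta$. Let $\sigma_n$ be the logarithm of the last selected birth time in generation $n$, with $\sigma_n=0$ if no child is selected.

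Suppose inductively that $|\sigma_q|\le N^{-3/10}$ for $q\le n$, and put $z=(\theta,\sigma_1,\dots,\sigma_n,0,\dots,0)$. The selection rule and Lemma 3(i) give

$$S_q(z-1/N)\subset V_q^\theta\subset S_q(z),\qquad q\le n.\tag{2.11}$$

The shift by $1/N$ takes care of ties. By (2.6) and Lemma 3(ii), the two outer sets differ by $O(1)$ vertices. Hence (2.7) gives, uniformly over $\|f\|\le1$ and $q\le n$,

$$(\pi_q^N-\pi_q)f=e_q(z,f)+D_q(\sigma)f+O\Big(\max_{p\le n}\sigma_p^2+1/N\Big).\tag{2.12}$$

For $f=1$ the left side vanishes. Lemma 2 therefore improves the induction hypothesis to

$$\max_{q\le n}|\sigma_q|\lesssim N^{-1/2}.\tag{2.13}$$

To continue the induction, we may assume $\varepsilon_{n+1}\le1/2$. Let $z^\pm$ be obtained from $z$ by setting $s_{n+1}=\pm N^{-3/10}$. By (2.4), (2.7), (2.13) and Lemma 3,

$$N^{-1}\#S_{n+1}(z^\pm)=1\pm(1-\varepsilon_{n+1})N^{-3/10}+O(N^{-1/2}).$$

The same estimate holds at $z^+-1/N$. Thus

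$$\#S_{n+1}(z^-)<N<\#S_{n+1}(z^+-1/N).$$

By (2.11), generation $n+1$ is incomplete at time $\exp(-N^{-3/10})$ and complete by time $\exp(N^{-3/10})$. This closes the induction. So (2.13) holds up to $T$ for every $\theta$, and the remainder in (2.12) is $O(1/N)$. The first assertion follows.

For the second, put $\delta=|\theta-\theta'|$ and $y=|\sigma^\theta-\sigma^{\theta'}|$. Subtract the two identities (2.12) with $f=1$. By (2.3) and Lemmas 2 and 3,

$$y\lesssim\omega(\delta+y)+\delta N^{-1/2}\lesssim\omega(\delta)+\sqrt{y/N}.$$

Since $\omega(\delta)\ge1/N$, we get $y\lesssim\omega(\delta)$, and then $\omega(\delta+y)\lesssim\omega(\delta)$. Subtracting the identities (2.12) with $f=f_n$ completes the proof. □

### 2.2. Donsker's Theorem

We use the following form of [19, Theorem 2.11.1]. Let $Z_{N1},\dots,Z_{NN}$ be independent processes on a totally bounded semimetric space. Suppose that, for each $N$, they depend on the index only through a countable set. Assume that:

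- their supremum norms satisfy Lindeberg's condition;
- for every $\delta_N\downarrow0$, $\sum_iE(Z_{Ni}(u)-Z_{Ni}(u'))^2\to0$ uniformly over pairs at distance less than $\delta_N$;
- for every $\delta_N\downarrow0$, the entropy integral over $[0,\delta_N]$ for the random distance $(\sum_i(Z_{Ni}(u)-Z_{Ni}(u'))^2)^{1/2}$ tends to zero in probability.

Then $\sum_i(Z_{Ni}-EZ_{Ni})$ is asymptotically equicontinuous. It converges to a tight Gaussian process if its covariances converge.

*Proof of Theorem 2.* Enlarge $a$ so that (H2) and (H3) hold, and scale $\mathcal F$ so that $\|f\|_{BL}\le1$. We may assume $1\in\mathcal F$ and $L>T$. In this proof, $c$ denotes constants independent of $N$, and $P_N$ denotes the average over columns.

We first show that $\sqrt N e_n(z,f)$ converges as a process indexed by $\Theta\times[-1,1]^T\times\mathcal F$. For $\delta\le1$, all the variables $|\Xi(z,f)|$ and $B(z,\delta)$ are bounded by one variable $\bar\Xi$ with exponential moments. One may take a multiple of the number of vertices in the column whose ancestral marks $\Gamma$ are all below a suitable constant. Also $EB(z,\delta)\le c\delta$.

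Apply (2.10) at each dyadic $\delta\in(1/(2N),1]$, with $z$ in a grid of mesh $\delta$. With probability tending to one, we have simultaneously

$$P_NB(z,\delta)\le c\delta+\Lambda^C\omega(\delta)\le c\sqrt\delta,\qquad P_N\bar\Xi^3\le c.$$

The Cauchy–Schwarz inequality then gives $P_NB(z,\delta)^2\le c\delta^{1/4}$. Let $[z]$ be the nearest point of the finest grid. The first bound above also shows that replacing $z$ by $[z]$ changes $\sqrt Ne_n$ by $o_P(1)$, uniformly.

For fixed $z$,

$$|\Xi(z,f)-\Xi(z,f')|^2\le\bar\Xi\;\Xi(z,(f-f')^2).$$

The $P_N$-average of the right side is the integral of $(f-f')^2$ against a measure of mass at most $c$. Use a grid of mesh about $r^8$, or the finest grid if $r^8<1/N$. We find that the $L_2(P_N)$ covering number of $\{\Xi([z],f)\}$ at radius $cr$ is at most

$$(c/r)^{8(d+T)}\,\mathcal N(r,\mathcal F),\qquad 0<r<1.$$

This verifies the entropy condition for $Z_{Ni}=N^{-1/2}\Xi_i([z],f)$. The same estimates with expectations in place of $P_N$ show that the index set is totally bounded for the $L_2$ distance between the variables $\Xi(z,f)$. They also give the second condition and the convergence of covariances. Lindeberg's condition follows from the envelope $\bar\Xi$. The claimed convergence follows, jointly for the finitely many generations.

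By (2.13) and equicontinuity, we may replace $e_q((\theta,\sigma^\theta),f)$ by $e_q((\theta,0),f)$ in (2.12), with a uniform error $o_P(N^{-1/2})$. The equations with $f=1$ form a triangular system for the $\sigma_q^\theta$ with $\varepsilon_q<1$. Its coefficients are bounded, and its diagonal entries are at least $1/2$. Solving it gives

$$W_n^N(\theta,f)=\sqrt N e_n((\theta,0),f)-\sum_{q=1}^n\alpha_q(\theta,f)\sqrt N e_q((\theta,0),1)+o_P(1)$$

uniformly, with bounded deterministic coefficients $\alpha_q$. The continuous mapping theorem concludes the proof. □

## 3. FURTHER UNIFORM RESULTS

### 3.1. The Log-Likelihood Process

Adding the bounds of Theorem 1 over time would give $T\omega(\delta)$ in (1.3). We need martingale cancellation, simultaneously for a continuum of parameters. A grid alone does not provide it, because one change of ancestor between grid points can affect all later generations. We therefore include every genealogy that occurs in one exponential supermartingale.

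Let $\mathcal G_n$ be generated by the forest up to generation $n$. Divide $\Theta$ into cubes of side $\varrho=(NT)^{-3}$, and fix one of them, $B$. Let $\mathcal P_n$ be the partition of $B$ according to the value of $(V_0^\theta,\dots,V_n^\theta)$. For $A\in\mathcal P_{n-1}$, let $J(A)$ be the number of cells of $\mathcal P_n$ contained in $A$.

**Lemma 4.** $E[J(A)\mathbf 1_{J(A)\ge2}\mid\mathcal G_{n-1}]\le1/T$.

*Proof.* Freeze the past and $M_n$, and put $j=N-M_n$. We may assume $j\ge1$. Choose $\vartheta\in A$. After rescaling, the birth times of the candidates at $\vartheta$ form a unit Poisson process $t_1<t_2<\cdots$.

All parameters in $A$ have the same candidates. Moving within $A$ multiplies each birth time, and hence the $j$th smallest, by a factor in $[e^{-\kappa\varrho},e^{\kappa\varrho}]$. So a candidate can change status only if $|\log(t_i/t_j)|\le2\kappa\varrho$.

Let $H$ be the number of such $i\ne j$. The status of candidate $j$ is determined by the others, so $J(A)\le2^H$. Given $t_j$, the earlier points are uniform on $[0,t_j]$ and the later points are Poisson. Therefore

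$$E2^H\le(1+2\kappa\varrho)^N\,Ee^{3\kappa\varrho t_j}\le\Big(\frac{1+2\kappa\varrho}{1-3\kappa\varrho}\Big)^N\le1+\frac1{2T}.$$

Finally, $J\mathbf 1_{J\ge2}\le2(J-1)$. □

*Proof of Theorem 3.* We start from a standard factorization of the normalizing constant. Write $G_n=G_{n,T}$ and $\mu_n=\phi_n(\pi_{n-1}^N)$. Define

$$\varsigma_n=\frac{\mu_n(G_n^2)}{\mu_n(G_n)^2}-1,\qquad\chi_n=\log\frac{\pi_n^N(G_n)}{\mu_n(G_n)}+\frac{\varsigma_n}{2N}.$$

Since $\mu_n(G_n)=\pi_{n-1}^N(G_{n-1})/\pi_{n-1}^N(\bar g_n)$ and $G_T=1$,

$$\Delta=\log\pi_0^N(G_0)+\sum_{n=1}^T\chi_n-\frac1{2N}\sum_{n=1}^T\varsigma_n.\tag{3.1}$$

Given $\mathcal G_{n-1}$, the ratio in $\chi_n$ has the form $1+\xi$ and lies in $[1/a,a]$. Here $\xi$ is an average of $N$ independent centered variables, each $O(1)$. Its second moment is $\varsigma_n/N$, and its third and fourth moments are $O(N^{-2})$. Taylor's formula gives

$$E[\chi_n(\theta)\mid\mathcal G_{n-1}]=O(N^{-2}).\tag{3.2}$$

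This holds for every frozen past, so $\theta$ may be chosen in terms of that past. We also always have $|\chi_n|\lesssim1$.

By Lemma 1 and (H1), Theorem 1 applies, after scaling, to the three sequences $G_n$, $\bar g_{n+1}$ and $\bar Q_{n+1}(G_{n+1}^2)$. Under $\pi_n^\theta$, the first two have mean $1$ for all $\theta$, and the third has a Lipschitz mean. We obtain an event $\Omega_1$, with $P(\Omega_1^c)\le3(NT)^{-15}$, on which for all $n$ and all $|\theta-\theta'|\le\delta$,

$$|\chi_n(\theta)-\chi_n(\theta')|\le\Lambda^{C_1}\omega(\delta),\qquad|\varsigma_n(\theta)-\varsigma_n(\theta')|\lesssim\delta+1/N.\tag{3.3}$$

On $\Omega_1$, the first and last terms of (3.1) have increments $O(\omega(\delta))$ and $O(T\omega(\delta)^2)$. It remains to treat $\sum_n\chi_n$.

Fix a cube $B$ and the center $\theta_0$ of a cube, possibly the same one. Put

$$b=\Lambda^{C_1}\omega\Big(\sup_{\theta\in B}|\theta-\theta_0|\Big).$$

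For $\theta\in B$, let $\zeta_n(\theta)$ be $\chi_n(\theta)-\chi_n(\theta_0)$ clipped to $[-b,b]$, multiplied by the indicator of $\{P(\Omega_1^c\mid\mathcal G_{n-1})\le N^{-2}\}$. Clipping has no effect on $\Omega_1$. By Doob's inequality, outside one event of probability at most $(1+N^2)P(\Omega_1^c)$, neither modification has any effect, for any choice of $B$ and $\theta_0$.

There is a deterministic $\eta\lesssim N^{-2}$ with the following two properties.

1. $|E[\zeta_n(\vartheta)\mid\mathcal G_{n-1}]|\le\eta$ for every $\vartheta\in B$ chosen from the past. This follows from (3.2), the indicator, and $|\chi_n|\lesssim1$.
2. The oscillation of $\zeta_n$ on each cell of $\mathcal P_n$ is at most $\eta$. On such a cell the vertices are fixed and their positions are Lipschitz, so the oscillation is $O(\varrho)$.

Set $t=1/(b\sqrt T)$ and

$$\Phi_n=\sum_{A\in\mathcal P_n}\ \sup_{\theta\in A}\exp\Big(t\sum_{p=1}^n\zeta_p(\theta)\Big),\qquad\Phi_0=1.$$

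Let $A\in\mathcal P_{n-1}$ and $\vartheta\in A$. Distinguishing whether $A$ splits, and using $tb\le1$, we have

$$\sum_{A'\in\mathcal P_n,\ A'\subset A}\ \sup_{A'}e^{t\zeta_n}\le e^{t\zeta_n(\vartheta)+t\eta}+e\,J(A)\mathbf 1_{J(A)\ge2}.$$

Hoeffding's lemma and Lemma 4 now give

$$E[\Phi_n\mid\mathcal G_{n-1}]\le\big(e^{2t\eta+1/(2T)}+e/T\big)\Phi_{n-1}\le e^{2t\eta+4/T}\Phi_{n-1}.$$

By Markov's inequality, with probability at least $1-e^{4-L}$,

$$\sup_{\theta\in B}\sum_{n=1}^T\zeta_n(\theta)\le2T\eta+Lb\sqrt T.$$

The same argument applies to $-\zeta_n$. Take a union bound over the $(NT)^{6d}$ pairs $(B,\theta_0)$. Given $\theta$ and $\theta'$ at distance $\delta$, compare each with the center of the cube containing $\theta'$. As $\varrho\le1/N$, we get

$$\Big|\sum_{n=1}^T(\chi_n(\theta)-\chi_n(\theta'))\Big|\lesssim\sqrt T\,\omega(\delta)+T/N^2.$$

The exceptional events have total probability at most $(NT)^{-5}$. Since $T/N^2\le T\omega(\delta)^2$, the theorem follows. □

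### 3.2. Lower Bounds

In this subsection, $O(\cdot)$ hides only absolute constants. Let $E=\{-1,1\}^2$, let $\pi_0$ be uniform, and take $d=1$ and $T$ even. Define

$$g_n^\theta(x)=1+\theta x_1/2,\quad K_n=\mathrm{Id}\qquad(n\text{ odd}),$$

$$g_n(x)=1+x_2/2,\quad K_n(x,\cdot)=\pi_0\qquad(n\text{ even}).$$

Hypotheses (H1)–(H3) hold with $a=9$, and $\ell_T\equiv0$.

Call a coupling of these particle systems *weight-based* if it has the following form. The fresh sample at each even time is common to all parameters. The offspring numbers at the next step are functions of the weights and of fresh, independent random numbers. Our construction is weight-based, as is the usual inversion of cumulative weights.

**Proposition 1.** *There are absolute constants $c,C>0$ such that, if $\theta,\theta'\in[\frac12,1]$ and $\delta=|\theta-\theta'|\ge C/N$, then*

*(i) every coupling satisfies $|E(\Delta(\theta)-\Delta(\theta'))|\ge cT\delta/N$;*

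*(ii) every weight-based coupling satisfies $\operatorname{Var}(\Delta(\theta)-\Delta(\theta'))\ge cT\delta/N$.*

*Proof.* Consider one period. Let $(x^j)$ be its fresh sample, $\bar x_1$ the average of the first coordinates, and $(n_j)$ the offspring numbers. The latter are multinomial with probabilities

$$p_j=\frac{1+\theta x_1^j/2}{N(1+\theta\bar x_1/2)}.$$

The period contributes $\log(1+\theta\bar x_1/2)+\log(1+\xi)$ to $\Delta(\theta)$, where $\xi=(2N)^{-1}\sum_jn_jx_2^j$.

Both $\bar x_1$ and $\xi$ are symmetric, with fourth moments $O(N^{-2})$. Moreover,

$$E\sum_jn_j^2=N+N(N-1)E\sum_jp_j^2=N(2+\theta^2/4)+O(1).$$

Expanding the logarithms gives

$$E\Delta(\theta)=-\frac{T(8+5\theta^2)}{64N}+O(T/N^2),$$

which proves (i).

For (ii), condition on the first coordinates and on both offspring vectors. The quantity $\log(1+\xi)-\log(1+\xi')$ has absolute value at least $\frac23|\xi-\xi'|$. Its sign reverses when all the $x_2^j$ are reversed. Its conditional variance is therefore at least $(9N^2)^{-1}\sum_j(n_j-n_j')^2$. Since offspring numbers are integers,

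$$E\sum_j(n_j-n_j')^2\ge E\sum_j|n_j-n_j'|\ge N\,E\sum_j|p_j-p_j'|\ge\tfrac29\,\delta\,E\sum_j|x_1^j-\bar x_1|=\tfrac29\,\delta(N-1).$$

The $T/2$ periods are independent, so their variances add. □

At the statistical scale $\delta=T^{-1/2}$, the bias in (i) has order $\sqrt T/N$. It does not vanish when $N$ is a fixed large multiple of $\sqrt T$, whatever the coupling. These lower bounds concern the modulus (1.3). We do not claim a matching lower bound for the maximizer itself.

## 4. APPLICATIONS

### 4.1. Maximum Likelihood and Posterior Distributions

*Proof of Theorem 4.* Put $\delta=|\hat\theta^N-\hat\theta|$. We may assume $\delta\ge1/N$. By (1.3) and (1.4),

$$T\delta^2\lesssim Tr^2+\sqrt{T\delta/N}+T\delta/N.$$

Whichever term on the right is largest, we obtain $\delta\lesssim r$.

For the posterior, let $u=\sqrt T/N$ and $y=\sqrt T|\theta-\hat\theta|$. We may assume that $u$ is less than a large fixed power of $1/\Lambda$. By (1.3), the function $\psi=\Delta-\Delta(\hat\theta)$ satisfies $|\psi|\le\beta(1+y)$, with $\beta\lesssim\sqrt u$ and $\beta L\le1$.

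The set $\{y\le1\}$ has prior mass at least $a^{-1}T^{-d/2}$. Hence (1.4) gives

$$\Pi(y>x)\le ae^aT^{d/2}e^{-x^2/a},$$

and so $\Pi(e^{(1+y)/L})\le C$. The density of $\Pi^N$ with respect to $\Pi$ is proportional to $e^\psi$. By convexity,

$$\|\Pi^N-\Pi\|_{TV}\le2\,\Pi|e^\psi-1|\le2\beta L\,\Pi(e^{(1+y)/L})\lesssim\sqrt u.\qquad\square$$

Condition (1.4) involves only the exact model. Suppose that $\ell_T/T$ converges uniformly to a function with a unique interior maximizer, and that near this point its Hessian converges uniformly to a continuous negative definite limit. Then (1.4) holds for all large $T$, with a constant independent of $T$. See [7] for results of this kind.

### 4.2. Signals That Can Only Be Simulated

Suppose that we can only evaluate the simulator $F_n^\theta$ and the fitness functions. Thus $k_n\equiv1$ and $\varepsilon_n=0$ for $n\ge1$. Theorem 2 applies as it stands. For long horizons, we replace (H3) by a forgetting assumption of the type used in [5, Theorem 8]. Write $\phi_{n|p}=\phi_n\circ\cdots\circ\phi_{p+1}$.

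**(H4)** For all $\theta$, $p\le n<T$ and probability measures $\mu,\mu'$,
$$|\phi_{n|p}(\mu)(g_{n+1})-\phi_{n|p}(\mu')(g_{n+1})|\le ae^{-(n-p)/a}.$$

Let $m=\lceil a\log(a^2NT)\rceil$. Form three models by restarting from $\pi_0$ at the even multiples of $m$, at the odd multiples of $m$, and at all multiples of $m$. Denote their particle log-likelihoods by $\ell^{N,1},\ell^{N,2},\ell^{N,3}$.

**Corollary 1.** *Assume (H1), (H2) and (H4). With probability at least $1-3(NT)^{-5}$, inequality (1.3) holds with $\ell^{N,1}+\ell^{N,2}-\ell^{N,3}$ in place of $\ell_T^N$. Theorem 4 holds for this estimate as well.*

*Proof.* A restart amounts to taking $\varepsilon_n=1$ and $\lambda_n=\pi_0$. In a restarted model, $g_{n|p}$ is a constant multiple of the original $g_{q|p}$, where $q$ is the smaller of $n$ and the first restart after $p$. Each of the three models therefore satisfies (H1)–(H3) with $2m\lesssim1$ in place of $a$, and Theorem 3 applies to it.

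Consider the same combination of the three exact log-likelihoods. For $n<m$, the term at time $n$ is $\log\pi_n(g_{n+1})$. For $jm\le n<(j+1)m$ with $j\ge1$, the two terms restarted at $jm$ cancel. What remains is $\log\phi_{n|(j-1)m}(\pi_0)(g_{n+1})$. By (H4), the combination differs from $\ell_T$ by at most $Ta^2e^{-m/a}\le1/N$, which (1.3) absorbs. The proof of Theorem 4 uses only (1.3) and (1.4). □

### 4.3. Examples

**1. Mixing signals.** Suppose that $K_n^\theta(x,du)=q_n^\theta(x,u)\lambda(du)$ with $\eta\le q_n^\theta\le1/\eta$, which is condition (H5) of [5]. Suppose also that $\eta\le g_n^\theta\le1/\eta$, and that $q_n^\theta$ and $g_n^\theta$ are uniformly Lipschitz in $\theta$. Take the discrete metric and, for $n\ge1$,

$$\varepsilon_n=\eta/2,\qquad\lambda_n=\nu=\lambda,\qquad F_n^\theta(x,u)=u,\qquad k_n^\theta=\frac{q_n^\theta-\eta/2}{1-\eta/2}.$$

The ratio in (H2) is at most $\eta^{-4}$. Thus (H1)–(H3) hold with $a$ independent of $T$, and no regularity in the state variable is needed. One instance is the signal $X_n=b_\theta(X_{n-1})+U_n$ in $\mathbb R^k$, where $U_n$ has independent bilateral exponential coordinates and $b_\theta$ is bounded and uniformly Lipschitz in $\theta$.

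**2. Additive observation noise.** Let such a signal be observed through $Y_n=h_\theta(X_{n-1})+\text{noise}$, with $h_\theta$ bounded and uniformly Lipschitz in $\theta$. If the noise has density $p$, we may take $g_n^\theta(x)=p(Y_n-h_\theta(x))/p(Y_n)$.

For bilateral exponential noise, (H1)–(H3) hold with $a$ independent of the data. For Gaussian noise, they hold with $\log a$ at most a constant times $1+\max_{n\le T}|Y_n|$, so that $a=T^{o(1)}$ almost surely. Our bounds are polynomial in $a$. Under (1.4), $N=T^{1/2+\epsilon}$ particles therefore suffice in the Gaussian case too, for every $\epsilon>0$.
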